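# A Prior-Free Tariff for Risk Hedging in Decentralized Electricity Markets with Private Nested Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a risk-neutral insurance company that sells Arrow–Debreu contracts to prosumers who also trade electricity and risk with each other. The company knows only the scenario probabilities. Risk attitudes, costs and the trading network are private, and dispatch is hidden. The market runs for $H$ periods, contracts are binding, and prosumers use nested convex risk measures such as nested CVaR.

We show that one anonymous linear tariff gives the company a share $1-\varepsilon$ of the full-information surplus, and the prosumers a share $\varepsilon$, at every variational equilibrium. The loss is $O(\sqrt{H\log(1/\varepsilon)})$ when the effect of a single period and the cost of adjusting dispatch are bounded. In a stationary market with positive surplus, the loss is $O(1+\log(1/\varepsilon))$, and the choice $\varepsilon=1/H$ earns the full-information profit up to $O(\log H)$.

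We prove matching worst-case lower bounds for small $\varepsilon$ and long horizons. They apply to all dynamic mechanisms whose payments depend on messages and scenarios.

Finally, we consider strategic prosumers in a stationary market operated by the company. If their risk-adjusted probabilities are separated from the true ones, a dominant-strategy mechanism achieves voluntary participation, equal gains, no expected deficit and an efficiency loss bounded independently of $H$.

**Keywords:** Game theory; Stackelberg Game; Risk-Hedging; Incomplete Information; Mechanism Design; Electricity Market

## 1. Introduction

Prosumers with renewable generation bear weather risk, and they differ in how much they dislike it. Trading financial contracts within a community reallocates this risk, but the aggregate risk remains. Shilov et al. (2023) therefore add an insurance company to a peer-to-peer electricity market, as the leader of a Stackelberg game.

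The company's prices in their model depend on the prosumers' risk-aversion levels, and it also needs their generation, demand and cost parameters. In their experiment, replacing the true risk-aversion levels by the correct prior divides its profit by 3.85. They also show that resale undermines discriminatory prices, and that indifferent prosumers can leave the pessimistic problem without a solution. They close by asking how the company could optimize while learning the risk attitudes, and they suggest a dynamic incentive-compatible mechanism.

Standard theory suggests that time will not help. A patient, risk-neutral agent with a persistent type can imitate another type forever, so her information rent grows linearly with the horizon (Baron and Besanko, 1984; Amin et al., 2013). We ask three questions about risk-averse prosumers: **i)** how much of the full-information profit can an uninformed company secure against the worst equilibrium? **ii)** What is the least possible efficiency loss, and does attaining it require a complex mechanism? **iii)** Can efficiency, fairness and voluntary participation be combined when each prosumer reports strategically?

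The first two questions are answered by one tariff. Each prosumer chooses a coverage limit and any indemnity below that limit, and pays

$$\text{premium}=(1-\varepsilon)\times\text{limit}+\varepsilon\times\text{expected indemnity}.$$

The company requests no reports and estimates no parameters.

### 1.1. Related Work

Equilibria with risk trading are analyzed by Ralph and Smeers (2015) and, for energy communities, by Moret et al. (2020). Nested risk measures are the usual time-consistent multiperiod model (Ruszczyński, 2010; Philpott et al., 2016).

Monopoly insurance with hidden risk aversion is studied by Landsberger and Meilijson (1994), who show that surplus extraction depends on liability restrictions. Gershkov et al. (2023) and Ghossoub et al. (2025) characterize optimal menus under dual utility, for one-dimensional types with a known prior. Matthews (1983) is an early study of risk as a screening device.

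The closest work is Ahn et al. (2026). They show that the seller of an object can approximately implement any division of surplus with a non-expected-utility buyer, even if his risk preference is unknown. Their seller uses type-specific compound lotteries with sufficiently many stages. They also show that bounding the number of stages limits extraction. The principle that recursive evaluation of many successive risks erodes information rents is theirs, and the note arXiv:2612.32731 extends it to further preferences. Rivera Mora and Strack (2025) obtain extraction from dynamically inconsistent agents, including settings with several agents. Di Tillio et al. (2017) obtain it through ambiguous mechanisms.

Our tariff uses no designed lottery and no type-specific offer. It allows unknown exposures, hidden actions and resale, and it covers exponential expected utility as well as CVaR. We also determine the optimal order of the loss. To our knowledge, neither the guarantee for a linear tariff nor these rates were known.

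With risk-neutral traders, Myerson and Satterthwaite (1983) rule out efficient, voluntary and unsubsidized trade. Repetition relaxes incentive constraints when types are redrawn (Jackson and Sonnenschein, 2007), while persistence limits this effect (Skrzypacz and Toikka, 2015). Our types are perfectly persistent.

Our proofs borrow three ideas. Bounding the principal's payoff by a multiple of the agent's is the logic of robust linear contracts (Carroll, 2015), which Chassang (2013) combines with regret minimization. Our hedging lemma is a variant of prediction with almost no loss against a default expert (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011), extended to switching costs by Daniely and Mansour (2019). The lower bound uses a change of measure in the spirit of Lai and Robbins (1985).

### 1.2. Contributions and Paper Organization

Theorem 9 shows that the tariff divides the full-information surplus in proportions $1-\varepsilon$ and $\varepsilon$, up to an explicit loss. It assumes bounded period effects and bounded adjustment costs. It covers dependent scenarios, and the number of prosumers or scenarios does not enter its bounds explicitly.

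Theorem 13 shows that, for small $\varepsilon$, long horizons and zero adjustment costs, these loss bounds are optimal in the worst case up to absolute constants. It also shows that a profit shortfall of order $\log H$ is unavoidable even with a known prior. On a family of expected-utility prosumers, the tariff is within an additive constant of the best Bayesian mechanism (Corollary 14).

Theorem 16 answers question iii) for stationary markets operated by the company, under a lower bound on risk aversion.

Section 2 describes the market and Section 3 the tariff. Section 4 analyzes the Stackelberg game. Section 5 proves the lower bounds, and Section 6 treats strategic prosumers. Logarithms are natural, and $L:=\log(1/\varepsilon)$ throughout.

## 2. Problem Description

There are $N$ prosumers and $H$ periods. In period $h$, a public scenario $t_h$ occurs in a finite set $\mathcal T$ of size $T$. The path has a commonly known law $P$ with full support on $\Omega=\mathcal T^H$, and $\mathbb E$ denotes expectation under $P$. A *node* is a history $(t_1,\dots,t_h)$. A process $(\lambda_h)$ is *predictable* if $\lambda_h$ depends only on $t_1,\dots,t_{h-1}$.

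### 2.1. Agents

#### 2.1.1. Feasibility Set and Costs

A dispatch plan $x\in\mathcal K$ specifies demand, generation, storage and bilateral trades without anticipating future scenarios. The set $\mathcal K$ includes the balance, capacity and reciprocity constraints. The sum of the prosumers' costs in period $h$ is $c_h(x)$, a function of $t_1,\dots,t_h$. We write $C(x)=\sum_h c_h(x)$.

Prosumers can trade Arrow–Debreu contracts on $\Omega$ with each other. After these trades, prosumer $n$ bears a cost $X_n\in\mathbb R^\Omega$, subject only to

$$\sum_n X_n=C(x).\tag{1}$$

#### 2.1.2. Risk Measures

A *one-step risk measure* at a node is a convex nondecreasing function $\rho:\mathbb R^{\mathcal T}\to\mathbb R$ such that

$$\rho(0)=0,\qquad \rho(w+a)=\rho(w)+a\quad(a\in\mathbb R),\qquad \rho(w)\ge p\cdot w,$$

where $p$ is the conditional law of the next scenario. Two examples are CVaR and the entropic measure:

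$$\mathrm{CVaR}_\chi(w)=\max\Big\{\gamma\cdot w:\ 0\le\gamma\le \frac{p}{1-\chi},\ \sum_t\gamma^t=1\Big\},\qquad \rho_\theta(w)=\theta\log\sum_t p^te^{w^t/\theta}.$$

Prosumer $n$ has a one-step measure $\rho_n$ at every node, which may vary with the node. She evaluates a total cost $X$ recursively:

$$R_{n,H}(X)=X,\qquad R_{n,h-1}(X)=\rho_n\big(R_{n,h}(X)\big),\qquad R_n:=R_{n,0}.$$

Thus $R_n$ is nondecreasing, commutes with adding constants, and satisfies $R_n(X)\ge\mathbb EX$.

### 2.2. Benchmarks

Let $SC^0$ be the minimum of $\sum_nR_n(X_n)$ over $x\in\mathcal K$ and allocations satisfying (1). This is the social cost without the company. Let $SC^1=\min_{x\in\mathcal K}\mathbb EC(x)$ be the risk-neutral social cost. We assume that both minima are attained, and fix minimizers $(x^0,X^0)$ and $x^1$.

The *full-information surplus* is

$$S=SC^0-SC^1\ge0 .$$

Since $R_n\ge\mathbb E$, under any contracts the prosumers' total gain and the company's expected profit sum to at most $S$. An informed company can earn $S$ by offering the indemnity $C(x^1)$ at the premium $SC^0$.

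Put $V_h=\sum_nR_{n,h}(X_n^0)$ and

$$y_h=c_h(x^0)-c_h(x^1)-(V_h-V_{h-1}).\tag{2}$$

Since $V_0=SC^0$ and $V_H=C(x^0)$, we have

$$\mathbb E\sum_h y_h=S.\tag{3}$$

**Assumption 1 (Bounded period effects).** For some $B>0$, we have $|y_h|\le B$ for every period and path.

This holds if per-period costs are bounded and one period's news has a bounded effect on the total risk-adjusted cost.

**Assumption 2 (Bounded adjustment costs).** For some $K\ge0$ and every predictable process $\lambda$ with values in $[0,1]$, there is $x\in\mathcal K$ such that, on every path,

$$C(x)\le\sum_{h=1}^H\big[(1-\lambda_h)c_h(x^0)+\lambda_hc_h(x^1)\big]+K\sum_{h=1}^{H-1}|\lambda_{h+1}-\lambda_h|.$$

If costs and constraints are convex and do not link periods, mixing the two plans gives $K=0$. Storage with linear dynamics is covered if the state of charge can be corrected by outside purchase or disposal at a bounded unit cost. Then $K$ is that unit cost times the total capacity. The company need not know $B$ or $K$.

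### 2.3. Stationary Markets

We call the market *stationary* if the scenarios are i.i.d., the measures $\rho_n$ do not depend on the node, and the same convex dispatch problem, with social cost $c(\cdot,t)$, is repeated without links between periods. Repeating the market of Shilov et al. (2023) gives an example.

Let $s^0,s^1$ be the one-period benchmark values, assumed attained, and let $s=s^0-s^1$.

**Lemma 3.** *In a stationary market, repeating the one-period solutions is optimal for both benchmarks. For these plans, $S=Hs$, Assumption 2 holds with $K=0$, and the variables $y_h=s^0-c(x^1,t_h)$ are i.i.d. with mean $s$.*

*Proof.* The claims about $SC^1$ and $K$ are immediate. For any feasible $(x,X)$, we show by backward induction that

$$\sum_nR_{n,h}(X_n)\ge\sum_{i\le h}c_i(x)+(H-h)s^0.$$

At $h=H$ this is (1). At a node of depth $h-1$, the induction hypothesis says that the vectors $R_{n,h}(X_n)$ sum to at least a constant plus the one-period cost. By the definition of $s^0$, their risk measures sum to at least that constant plus $s^0$.

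The repeated solution attains equality at every node. Substituting in (2) gives the formula for $y_h$. ■

In particular, Assumption 1 holds if the one-period social cost lies in an interval of length $B$.

## 3. Design of the Risk-Hedging Market

### 3.1. The Tariff

The market proceeds as follows.

1. The company announces $\varepsilon\in(0,1)$.
2. Each prosumer chooses a limit $\bar J_n\ge0$ and a contract $J_n\in\mathbb R^\Omega$ with $0\le J_n\le\bar J_n$. She pays
$$(1-\varepsilon)\bar J_n+\varepsilon\,\mathbb EJ_n.\tag{4}$$
She also chooses her dispatch plan and her trades with peers.
3. The path $\omega$ is realized, and she receives $J_n(\omega)$.

Purchase is voluntary, since $\bar J_n=0$ is allowed. The tariff is anonymous and linear in $(\bar J_n,J_n)$, so no prosumer obtains cheaper coverage by buying through another.

Put $Z_n=\bar J_n-J_n\ge0$. Prosumer $n$'s net payment to the company is $Z_n-\varepsilon\mathbb EZ_n$, and every nonnegative $Z_n$ can be obtained. With $Z=\sum_nZ_n$, the company's expected profit is

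$$\pi_I=(1-\varepsilon)\mathbb EZ.$$

### 3.2. Lower-Level Equilibria

A *plan* consists of $x\in\mathcal K$, an allocation satisfying (1), and claims $Z_n\ge0$. Its total gain for the prosumers is

$$U=SC^0-\sum_nR_n(X_n+Z_n)+\varepsilon\,\mathbb EZ.\tag{5}$$

**Definition 4.** An *equilibrium* is a plan that maximizes (5).

This includes every variational equilibrium of the convex lower-level game, as in Shilov et al. (2023, Proposition 6). At such an equilibrium, each prosumer minimizes her cost plus her contribution to the shared constraints, valued at common multipliers. Adding these inequalities cancels the multiplier terms.

For CVaR prosumers, a maximizer exists whenever $\mathcal K$ is compact and costs are continuous. Indeed, allocating a given total cost is a linear program that is bounded below, and its value is continuous in that cost. Moreover, $U\le S-(1-\varepsilon)\mathbb EZ$ confines $Z$ to a compact set.

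## 4. Stackelberg Game Analysis

We first show that any gain for the prosumers forces a proportional profit for the company. It then suffices to exhibit one good plan for the prosumers.

### 4.1. Alignment of the Two Levels

**Lemma 5.** *Every plan satisfies*

$$\pi_I\ge\frac{1-\varepsilon}{\varepsilon}\,U,\qquad U\le\varepsilon\big(SC^0-\mathbb EC(x)\big)\le\varepsilon S.$$

*Proof.* Let $A=\sum_nR_n(X_n+Z_n)$. Monotonicity gives $A\ge SC^0$. Hence $U\le\varepsilon\mathbb EZ$, which is the first claim.

We also have $A\ge\mathbb EC(x)+\mathbb EZ$. Therefore

$$A\ge(1-\varepsilon)SC^0+\varepsilon\big(\mathbb EC(x)+\mathbb EZ\big).$$

Substituting in (5) gives the second claim. ■

### 4.2. A Hedging Plan

The prosumers would like to sell the claim $\sum_hy_h$, whose mean is $S$. The tariff accepts only nonnegative claims. They therefore begin with a small fraction of each $y_h$ and raise that fraction as gains accumulate.

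Fix $\kappa\in(0,B]$, and set $\beta=4B(B+K)/\kappa$. Define

$$\varphi(w)=\begin{cases}\beta e^{w/\beta},&w\le0,\\ \beta+w,&w\ge0,\end{cases}$$

and

$$w_0=-\beta L,\qquad w_h=w_{h-1}+y_h-\kappa\mathbf 1\{w_{h-1}<B\},\qquad\lambda_h=\varphi'(w_{h-1}).$$

The process $\lambda$ is predictable and takes values in $(0,1]$. Let $\nu$ be the number of $h\in\{0,\dots,H-1\}$ with $w_h<B$.

**Lemma 6.** *Under Assumption 1, the claim $Z=\varphi(w_H)$ is positive and satisfies, on every path,*

$$\beta-\beta L-\kappa\nu+\sum_{h=1}^Hy_h\ \le\ Z\ \le\ \beta\varepsilon+\sum_{h=1}^H\lambda_hy_h-K\sum_{h=1}^{H}|\lambda_{h+1}-\lambda_h|.\tag{6}$$

*Proof.* The left inequality follows from $\varphi(w)\ge\beta+w$. Since $\varphi(w_0)=\beta\varepsilon$, the right one follows by summing

$$\varphi(w_h)-\varphi(w_{h-1})+K|\lambda_{h+1}-\lambda_h|\le\lambda_hy_h,\tag{7}$$

which we now prove.

If $w_{h-1}\ge B$, then $w_h\ge0$ and $\lambda_h=\lambda_{h+1}=1$. Thus (7) is an equality.

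Otherwise, the step $z=y_h-\kappa$ satisfies $|z|\le2B\le\beta$. The function $\log\varphi'$ is $1/\beta$-Lipschitz, and $e^a-1\le2a$ on $[0,1]$. Hence, for $|z'|\le\beta$,

$$|\varphi'(w_{h-1}+z')-\lambda_h|\le2\lambda_h|z'|/\beta .$$

The left side of (7) is therefore at most

$$\lambda_h\Big(z+\frac{z^2+2K|z|}{\beta}\Big)\le\lambda_h\Big(y_h-\kappa+\frac{4B(B+K)}{\beta}\Big)=\lambda_hy_h.\qquad■$$

**Proposition 7.** *Under Assumptions 1 and 2, some plan has*

$$U\ge\varepsilon\,(S-\beta L-\kappa\,\mathbb E\nu).$$

*Proof.* Let $\Delta_{n,h}=R_{n,h}(X^0_n)-R_{n,h-1}(X_n^0)$, and define

$$\widetilde X_n=R_n(X_n^0)+\frac{\beta\varepsilon}{N}+\sum_h(1-\lambda_h)\Delta_{n,h}.$$

At every node of depth $h-1$, we have $\rho_n(\Delta_{n,h})=0$, and $\lambda_h$ is a constant in $[0,1]$. Convexity and $\rho_n(0)=0$ give $\rho_n((1-\lambda_h)\Delta_{n,h})\le0$. Backward induction yields

$$R_n(\widetilde X_n)\le R_n(X_n^0)+\beta\varepsilon/N.\tag{8}$$

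Take $x$ from Assumption 2 and $Z$ from Lemma 6. By (2) and (6),

$$\begin{aligned}C(x)+Z&\le C(x^0)-\sum_h\lambda_h(V_h-V_{h-1})+\beta\varepsilon\\&=V_0+\sum_h(1-\lambda_h)(V_h-V_{h-1})+\beta\varepsilon=\sum_n\widetilde X_n.\end{aligned}$$

For $n\ge2$, set $X_n=\widetilde X_n$ and $Z_n=0$. Set $X_1=C(x)-\sum_{n\ge2}X_n$ and $Z_1=Z$. This is a plan, and $X_n+Z_n\le\widetilde X_n$ for all $n$.

By (8), its gain is at least $\varepsilon(\mathbb EZ-\beta)$. The left inequality in (6), together with (3), completes the proof. ■

**Lemma 8.** *In a stationary market satisfying Assumption 1 with $s>0$, the choice $\kappa=s/2$ gives*

$$\beta L+\kappa\,\mathbb E\nu\le24B^2(1+L)/s.$$

*Proof.* We have $s\le B$ and $\beta=8B^2/s$. Also,

$$w_h\ge-\beta L+hs/2+\sum_{i\le h}(y_i-s).$$

For $h\ge h_1:=4(B+\beta L)/s$, the event $w_h<B$ implies $\sum_{i\le h}(y_i-s)<-hs/4$. By Hoeffding's inequality, its probability is at most $e^{-hs^2/(32B^2)}$. Thus $\mathbb E\nu\le h_1+1+32B^2/s^2$, and

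$$\beta L+\kappa\,\mathbb E\nu\le3\beta L+2B+\frac s2+\frac{16B^2}{s}\le\frac{24B^2}{s}(1+L).\qquad■$$

### 4.3. The Guarantee at the Worst Equilibrium

**Theorem 9.** *Under Assumptions 1 and 2, every equilibrium under tariff (4) satisfies*

$$\pi_I\ge(1-\varepsilon)(S-\Lambda),\qquad \varepsilon(S-\Lambda)\le U\le\varepsilon S,\qquad \mathbb EC(x)\le SC^1+\Lambda,\tag{9}$$

*where*

$$\Lambda=4\sqrt{B(B+K)H\log(1/\varepsilon)}.$$

*In a stationary market with $s>0$, the same conclusions hold with*

$$\Lambda=\frac{24B^2}{s}\Big(1+\log\frac1\varepsilon\Big).$$

*Proof.* By Lemma 5, all of (9) follows from $U\ge\varepsilon(S-\Lambda)$. Since an equilibrium maximizes $U$, one plan with this gain suffices.

For the general bound, let $\kappa=2\sqrt{B(B+K)L/H}$. If $\kappa\le B$, Proposition 7 applies, and $\beta L+\kappa\mathbb E\nu\le2\kappa H=\Lambda$. If $\kappa>B$, then $\Lambda>BH\ge S$, and the plan $(x^0,X^0)$ with $Z=0$ suffices.

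The stationary bound follows from Proposition 7 and Lemma 8. ■

**Corollary 10.** *Under Assumptions 1 and 2, let $H\ge2$ and $\varepsilon=1/H$. At every equilibrium,*

$$S-\pi_I\le B+4\sqrt{B(B+K)H\log H}.$$

*In a stationary market with $s>0$,*

$$\pi_I\ge Hs-s-24B^2(1+\log H)/s.$$

*Proof.* By (9), $S-\pi_I\le S/H+\Lambda$, and $S/H\le B$. ■

**Remark 11.** Exact optimization is unnecessary. If a plan's gain is within $\xi$ of the supremum, the same proof gives (9) with $\Lambda+\xi/\varepsilon$ in place of $\Lambda$.

## 5. Optimality Among Dynamic Mechanisms

We now allow the company to know a prior, exchange messages, adapt its offers and use arbitrarily large payments. As before, it does not observe dispatch.

### 5.1. Two Families of Prosumers

There is one prosumer, and scenarios are independent and uniform on $\{0,1\}$. Fix $\theta_0>0$ and $\delta\in(0,1/5]$, and put $\gamma=1/2+\delta$. The only private parameter is $\theta\in[\theta_0,2\theta_0]$. We consider two stationary families.

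- **Family E.** The prosumer uses the entropic measure $\rho_\theta$, so she maximizes expected exponential utility. Her cost is $\theta\log(2\gamma)$ if $t=1$ and $\theta\log(2-2\gamma)$ if $t=0$.
- **Family C.** She uses CVaR at the known level given by $1/(1-\chi)=2\gamma$. Before each scenario she commits to a quantity $x\in[1-\gamma,\gamma]$. Her cost is $5\theta[(x-t)^2-(\gamma-t)^2]$.

Write $\mathbb E_rw=rw^1+(1-r)w^0$. Let $\mathrm{KL}$ denote relative entropy and $\mathrm{kl}$ its Bernoulli version. In both families, the optimal risk-adjusted value of one period's cost plus a continuation cost $w$ is

$$F_\theta(w)=\max_{r\in I}\{\mathbb E_rw-\theta d(r)\}.\tag{10}$$

For Family E, this is the Gibbs variational formula, with $I=[0,1]$ and $d(r)=\mathrm{kl}(r,\gamma)$. For Family C, it follows by exchanging the minimum over $x$ with the maximum defining CVaR, with $I=[1-\gamma,\gamma]$ and $d(r)=5(r-\gamma)^2$. In both cases the maximizer is unique and lies in $(0,1)$.

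Put $k=d(1/2)$. For $r\in I\cap(0,1)$,

$$d(r)\ge\mathrm{kl}(r,\gamma),\qquad k-d(r)-d'(r)(\tfrac12-r)\ge\mathrm{kl}(\tfrac12,r),\qquad2\delta^2\le k\le5\delta^2.\tag{11}$$

The first two relations are identities in Family E. The remaining claims follow from Pinsker's inequality and

$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le5(a-b)^2\qquad(0.3\le b\le0.7).$$

Here $s^0=0$, $s=\theta k$ and $S(\theta)=\theta kH$. Direct substitution gives $|y_h|\le6\theta\delta$. Thus Assumption 1 holds for all types with $B=12\theta_0\delta$.

### 5.2. Rents and Losses

In any mechanism whose payments depend on messages and scenarios, a strategy determines a net payment $Y\in\mathbb R^\Omega$ to the company. Type $\theta$ then gains $v(\theta,Y)=-f_0$, where $f_H=Y$ and $f_{h-1}=F_\theta(f_h)$.

Each type can refuse to participate or imitate another type. Hence the payments $Y_\theta$ chosen by the types satisfy

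$$U(\theta):=v(\theta,Y_\theta)\ge\max\{0,\ v(\theta,Y_{\theta'})\}\qquad\text{for all }\theta,\theta'.\tag{12}$$

We call any measurable family satisfying (12) a *mechanism*. In Family E, we also allow each $Y_\theta$ to be a bounded function of the scenarios and an independent random device. The *efficiency loss* is

$$D(\theta)=S(\theta)-U(\theta)-\mathbb EY_\theta.$$

Let $Q$ be the law under which scenarios are i.i.d. Bernoulli($\gamma$), with the random device unchanged.

**Lemma 12.** *In every mechanism, $U$ is nondecreasing. There are laws $\mu_\theta$ such that $D(\theta)\ge\theta\,\mathrm{KL}(P\|\mu_\theta)$ for every $\theta$, and $U'(\theta)\ge\mathrm{KL}(\mu_\theta\|Q)$ for almost every $\theta$.*

*Proof.* Suppose first that there is no random device. Iterating (10) gives

$$v(\theta,Y)=\min_\mu\ \mathbb E_\mu\Big[-Y+\theta\sum_hd(r_h)\Big],\tag{13}$$

where $\mu$ ranges over laws with conditional probabilities $r_h\in I$. Since $d\ge0$, $v$ is nondecreasing in $\theta$. By (12), so is $U$.

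For $Y=Y_\theta$, let $\mu_\theta$ use the maximizer of (10) at each node. It reaches every node, so it is the unique minimizer in (13). Danskin's theorem shows that $v(\cdot,Y_\theta)$ is differentiable at $\theta$, with derivative

$$\mathbb E_{\mu_\theta}\sum_hd(r_h)\ge\mathrm{KL}(\mu_\theta\|Q).$$

The inequality uses (11) and the chain rule for relative entropy. By (12), $U-v(\cdot,Y_\theta)$ has a minimum at $\theta$. The two derivatives therefore agree at every interior point where $U$ is differentiable.

At each node, optimality in (10) gives

$$\big(f_h^1-f_h^0-\theta d'(r_h)\big)(\tfrac12-r_h)\le0.$$

Together with (11), this implies

$$\mathbb E_{1/2}f_h-f_{h-1}\le\theta\big[d(r_h)+d'(r_h)(\tfrac12-r_h)\big]\le\theta\big[k-\mathrm{kl}(\tfrac12,r_h)\big].$$

Taking expectations under $P$ and summing gives $\mathbb EY_\theta+U(\theta)\le S(\theta)-\theta\,\mathrm{KL}(P\|\mu_\theta)$.

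In Family E, with or without a random device, $v(\theta,Y)=-\theta\log\mathbb E_Qe^{Y/\theta}$, which is nondecreasing in $\theta$. Define $d\mu_\theta/dQ=e^{(Y_\theta+U(\theta))/\theta}$. Differentiating $v$, and taking the $P$-expectation of the logarithm of this density, gives

$$\partial_1v(\theta,Y_\theta)=\mathrm{KL}(\mu_\theta\|Q),\qquad D(\theta)=\theta\,\mathrm{KL}(P\|\mu_\theta).\tag{14}$$

The conclusions follow as before. ■

Thus a small rent requires $\mu_\theta$ to be close to $Q$, while efficiency requires it to be close to $P$.

### 5.3. Lower Bounds

**Theorem 13.** *The following hold in each of the two families.*

1. *Let $\varepsilon\le e^{-12}$ and $H\delta^2\ge4L$. If a mechanism satisfies $U(\theta)\le\varepsilon S(\theta)$ for all types, then some type has*
$$D(\theta)\ge\frac{\theta_0L}{2}\ge\frac{B^2}{144\,s}\log\frac1\varepsilon.$$
*If $H\delta^2=4L$, this loss is at least $\frac1{48}B\sqrt{H\log(1/\varepsilon)}$.*

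2. *If $\theta$ is uniform on $[\theta_0,2\theta_0]$, the average profit shortfall $S(\theta)-\mathbb EY_\theta$ of every mechanism is at least*
$$\tfrac32\theta_0\log(H\delta^2/2)-4\theta_0.$$

*Proof.* Put $\ell=H\delta^2/2$, so that $kH\le10\ell$. Let $A$ be the event $\sum_ht_h\le H(1+\delta)/2$, and let $a=\mu_\theta(A)$. Hoeffding's inequality gives $P(A)\ge1-e^{-\ell}$ and $Q(A)\le e^{-\ell}$.

Relative entropy does not increase on passing to the partition $\{A,A^c\}$. Binary entropy is at most $\log2$, and $(1-a)\log(1-a)\ge-a$. Lemma 12 therefore gives, for almost every $\theta$,

$$D(\theta)\ge\theta\big[(1-e^{-\ell})\log(1/a)-\log2\big],\qquad U'(\theta)\ge a(\ell+\log a-1).\tag{15}$$

*Part 1.* Since $U$ is nonnegative and nondecreasing,

$$\int_{\theta_0}^{2\theta_0}U'\le U(2\theta_0)\le20\varepsilon\ell\theta_0.$$

So some $\theta$ satisfies both (15) and $U'(\theta)\le20\varepsilon\ell$. We have $\ell\ge2L\ge24$. If $a>\varepsilon$, then $\ell+\log a-1\ge\ell/4$, and (15) gives $a\le80\varepsilon$. Hence $a\le80\varepsilon$ in either case, and

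$$D(\theta)\ge\theta\big[L-\log160-Le^{-\ell}\big]\ge\theta_0(L-6)\ge\theta_0L/2.$$

The other forms follow from $B^2/s\le72\theta_0$ and $\theta_0=B/(12\delta)$.

*Part 2.* Since $a(1-\log a)\le1$, (15) gives $a\le(1+U')/\ell$. As $e^{-\ell}\log\ell+\log2<1$, we obtain

$$D(\theta)\ge\theta\big[\log\ell-\log(1+U'(\theta))-1\big].$$

Also, $\int U\ge\int(2\theta_0-\theta)U'$. Put $b=(2\theta_0-\theta)/\theta$. For $0<b\le1$ and $z\ge0$, we have $bz-\log(1+z)\ge\log b$. The shortfall is $U+D$, so its average is at least

$$\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}\theta\,(\log\ell-1+\log b)\,d\theta=\tfrac32\theta_0\log\ell-\big(\tfrac52+2\log2\big)\theta_0.$$

Finally, $\tfrac52+2\log2<4$. ■

The tariff satisfies $U\le\varepsilon S$ and $D\le\Lambda$. Part 1 therefore matches both bounds of Theorem 9, with $K=0$, up to absolute constants. Part 2 matches the logarithmic rate in Corollary 10. In Family E, even the leading constant matches.

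**Corollary 14.** *In Family E, with a uniform prior and $H\delta^2>2$, the tariff with $\varepsilon=2/(H\delta^2)$ earns an average profit within $19\theta_0$ of the supremum over all mechanisms, including randomized ones.*

*Proof.* The prosumer maximizes $-\theta\log\mathbb E_Qe^{Z/\theta}+\varepsilon\mathbb EZ$ over $Z\ge0$. Increasing any coordinate is feasible, so optimality gives $\mu_\theta(\omega)\ge\varepsilon P(\omega)$ for all $\omega$. By (14), $D(\theta)\le\theta\log(1/\varepsilon)=\theta\log\ell$.

By Lemma 5, $U(\theta)\le\varepsilon S(\theta)\le10\theta$. The average shortfall is thus at most $\frac32\theta_0\log\ell+15\theta_0$. Compare with Theorem 13, part 2. ■

## 6. Strategic Prosumers

Variational equilibrium treats the prosumers as price takers, and Theorem 9 controls only their total gain. We now let each prosumer misreport her entire type. The company operates the market, so trades take place only through its mechanism. A prosumer who refuses remains stand-alone.

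### 6.1. Types and Risk Aversion

Scenarios are i.i.d. with law $p$. The one-period schedules $q$ of scenario-contingent trades form a known compact set $\mathcal Q$ containing $0$. Convexity of $\mathcal Q$ is not needed.

Prosumer $n$ privately knows her one-step measure $\rho_n$ and her cost vector $\Pi_n(q)\in[0,B]^{\mathcal T}$. The cost is a continuous function of her own trades, after she optimizes demand and generation. Types are constant over time, and $B$ is known. Define

$$r_n=\rho_n(\Pi_n(0)),\qquad\bar s=\sum_nr_n-\min_{q\in\mathcal Q}\sum_np\cdot\Pi_n(q).$$

The surplus $\bar S=H\bar s$ now includes the gains from electricity trading as well as those from insurance. We write $\|\cdot\|$ for total variation distance.

**Assumption 15 (Separation).** For a known $\sigma\in(0,1]$, each $\rho_n$ has a subgradient $\gamma_n$ at $\Pi_n(0)$ with $\|\gamma_n-p\|\ge\sigma$.

Every such subgradient is a probability vector, namely a risk-adjusted probability of the stand-alone prosumer. There are two simple sufficient conditions.

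- The assumption holds if each stand-alone risk premium $r_n-p\cdot\Pi_n(0)$ is at least $\sigma B$. Indeed, $\rho_n(0)=0$ gives $r_n\le\gamma_n\cdot\Pi_n(0)$.
- If $T\ge2$, it holds for CVaR levels $\chi_n\ge\chi>0$ and arbitrary costs, with $\sigma=\chi(1-\max_tp^t)/2$. Indeed, some subgradient is a vertex of the polytope defining CVaR. All but at most one of its coordinates equal $0$ or $p^t/(1-\chi_n)$.

### 6.2. The Mechanism

Fix $\varepsilon\in(0,1/N]$, and let $\hat p_h$ be the empirical law of $t_1,\dots,t_h$. Define

$$h_0=\Big\lceil\frac2{\sigma^2}\log\frac{2^{T+1}}\varepsilon\Big\rceil,\qquad\tau=\min\Big(H,\ \inf\{h\ge h_0:\|\hat p_h-p\|\le\sigma/2\}\Big),$$

and put $m=\mathbb E(H-\tau)$.

An *arrangement* is a pair $a=(q,z)$, where $q\in\mathcal Q$ and $z_n\in[-B,B]^{\mathcal T}$ is prosumer $n$'s payment per period. Prosumers remain stand-alone through period $\tau$, and the arrangement applies in every later period.

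Let $u_n(a)$ be prosumer $n$'s resulting nested risk-adjusted gain over her stand-alone cost $Hr_n$. Let $\pi(a)=\sum_np\cdot z_n$, so that the company's expected receipts are $m\pi(a)$.

1. Each prosumer reports a type, which determines a function $\hat u_n$.
2. The company chooses any arrangement $a^*$ maximizing
$$\Psi(a)=\sum_n\hat u_n(a)+\varepsilon m\,\pi(a).$$
3. At the outset, it pays prosumer $n$ the amount $\Psi(a^*)-\hat u_n(a^*)$.

The maximum exists by continuity and compactness. The payments are those of Groves (1973). The waiting time $\tau$ and the weight $\varepsilon$ are what allow the company to finance them.

### 6.3. Efficiency and Fairness

**Theorem 16.** *Truthful reporting is a dominant strategy and gives each prosumer a nonnegative gain, whatever the others report. Suppose that Assumption 15 holds and reports are truthful. With*

$$\bar\Lambda=\frac{2\bar s}{\sigma^2}\Big(T+2+\log\frac1\varepsilon\Big),$$

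*the following hold.*

1. *All prosumers have the same gain, which lies in $[\varepsilon(\bar S-\bar\Lambda),\ \varepsilon\bar S]$.*
2. *The company's expected profit is nonnegative and at least $(1-N\varepsilon)(\bar S-\bar\Lambda)$.*
3. *The gains and the expected profit sum to at least $\bar S-\bar\Lambda$.*

*Proof.* Prosumer $n$'s gain is

$$u_n(a^*)+\sum_{j\ne n}\hat u_j(a^*)+\varepsilon m\,\pi(a^*).$$

A truthful report makes the company maximize this expression. Its value at $a=0$ is zero. This proves the incentive and participation claims. Under truthful reports, every prosumer gains $\Psi^*:=\max_a\Psi(a)$.

If $H\le h_0$, all gains and payments vanish and $\bar\Lambda\ge\bar S$, so the remaining claims hold. Assume $H>h_0$.

*The waiting time under $P$.* Hoeffding's inequality and a union bound over subsets of $\mathcal T$ give, for $h\ge h_0$,

$$P(\tau>h)\le2^Te^{-h\sigma^2/2}\le\tfrac12e^{-(h-h_0)\sigma^2/2}.$$

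Consequently,

$$m\ge\frac{H-h_0}2,\qquad\mathbb E\tau\le h_0+\frac2{\sigma^2}\le\frac2{\sigma^2}(T+2+L).\tag{16}$$

*The waiting time under $\gamma_n$.* Choose $A\subseteq\mathcal T$ with $\gamma_n(A)-p(A)\ge\sigma$. When scenarios are i.i.d. with law $\gamma_n$, Hoeffding's lemma shows that

$$\exp\big(2\sigma h[\gamma_n(A)-\hat p_h(A)]-h\sigma^2/2\big)$$

is a nonnegative supermartingale starting at one. On the event $\tau<H$, it reaches $e^{h_0\sigma^2/2}\ge4/\varepsilon$. By the maximal inequality, this event has probability at most $\varepsilon/4$. Thus

$$\mathbb E_{\gamma_n}(H-\tau)\le(H-h_0)\varepsilon/4\le\varepsilon m/2.\tag{17}$$

*The value of an arrangement.* Let $g_n=r_n-\rho_n(\Pi_n(q)+z_n)$ be the gain per active period. Measure continuation costs relative to the stand-alone continuation cost.

At a node where waiting ends, the relative cost is $-(H-\tau)g_n$. At an earlier node whose children have relative costs $w$, it is

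$$\rho_n(\Pi_n(0)+w)-r_n\ge\gamma_n\cdot w.$$

Backward induction gives

$$u_n(a)\le g_n\,\mathbb E_{\gamma_n}(H-\tau),\qquad\text{and}\qquad u_n(a)=0\ \text{ if }g_n=0.\tag{18}$$

*The chosen arrangement.* Suppose that $g_n>0$ at $a^*$. Replace $z_n$ by the full-insurance payment $r_n-\Pi_n(q)$, which lies in $[-B,B]^{\mathcal T}$. Then $u_n$ becomes zero, and $\pi$ increases by

$$r_n-p\cdot(\Pi_n(q)+z_n)\ge g_n.$$

By (17) and (18), $\Psi$ increases by at least $\varepsilon mg_n/2>0$, a contradiction. Hence $g_n\le0$, and $u_n(a^*)\le0$, for every $n$.

Let $W=\sum_nu_n(a^*)+m\pi(a^*)$ be total welfare. Since all $u_n(a^*)\le0$, we have $\Psi^*\le\varepsilon W$. Since $R_n\ge\mathbb E$, we have $W\le\bar S$.

Now take a schedule that minimizes expected cost, together with the full-insurance payments. This arrangement has $\Psi=\varepsilon m\bar s$. Using (16), we conclude that

$$\varepsilon(\bar S-\bar\Lambda)\le\varepsilon m\bar s\le\Psi^*\le\varepsilon W\le\varepsilon\bar S.$$

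This proves claims 1 and 3. The expected profit is $W-N\Psi^*\ge(1/\varepsilon-N)\Psi^*$, and $\Psi^*\ge0$. This proves claim 2. ■

**Example 17.** A buyer and a seller have constant private values for one unit of energy per period. If they are risk neutral, with independent values drawn from positive densities on overlapping intervals, the Myerson–Satterthwaite loss recurs in every period. Suppose instead that $T\ge2$ and both use nested CVaR at levels at least $\chi$, for any known $\chi>0$. With $\varepsilon=1/2$, Theorem 16 gives each of them half of the first-best surplus, up to a constant independent of $H$. Truthfulness is dominant, and there is no expected deficit.

## 7. Concluding Remarks

Over a long horizon, the insurance company does not need to learn the prosumers' risk aversion. Under Assumptions 1 and 2, one linear tariff approximately attains any chosen division of the full-information surplus, at every variational equilibrium. In the regime of Theorem 13, more elaborate mechanisms cannot improve the worst-case order of its loss.

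The results rely on known scenario probabilities, binding path-contingent contracts and nested, undiscounted risk evaluation. They give no useful guarantee for a single period.

They can also be read as a caution about nested risk measures, related to the calibration argument of Rabin (2000). The company's net payout never exceeds $\varepsilon\mathbb EZ$, so for small $\varepsilon$ the prosumers keep their extreme losses. They accept because nested evaluation places very little weight on the paths that typically occur.

Two questions remain. Over stationary markets with a given $B$, our bounds place the worst-case profit shortfall between order $B\sqrt H$ and order $B\sqrt{H\log H}$. We also do not know whether the logarithmic shortfall is necessary for CVaR prosumers who make no decision before the scenario is revealed.
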